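# Shuffling Can Save an Unbounded Factor in Broadcast Channel Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder broadcasts one message to two decoders and shares a separate random string with each. The three terminals must imitate a given finite broadcast channel. We prove a single-letter inner bound on the rate region that contains the bound of Managoli and Prabhakaran (2024) for every channel. For certain targets with no input and $N$ output letters, at suitable randomness rates, their bound needs communication rate $\Omega(\log N)$, while ours needs $O(N^{-1/20}\log N)$. The ratio is unbounded even for binary outputs. We also prove a computable outer bound. It is tight at the minimum communication rate, and whenever one randomness rate is zero or at least the entropy of the corresponding output. It gives the whole region when one output is a function of the input and the other output.

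## I. Introduction

### A. Motivation and Related Works

Channel synthesis asks how much communication and randomness are needed to imitate a memoryless channel with vanishing total variation error. The question goes back to Wyner's common information [2]. For a single decoder, Bennett et al. [3] found the communication rate with unlimited common randomness, and Cuff [4] found the full trade-off.

With two decoders, randomness may be available only between the encoder and each decoder separately. Kurri, Prabhakaran and Sarwate [5] studied this model without an input. Managoli and Prabhakaran [1] added the input. They proved an inner bound on the rate region, which reduces to that of [5], and a lower bound on the minimum communication rate. We know of no later published improvement of either bound.

We enlarge the inner bound by having the decoders privately *shuffle* their symbols. Positions are grouped into cells. Where the order of the symbols in a cell does not matter, a decoder learns only their multiset and chooses the order itself. The encoder announces the positions where the order does matter. Our results are as follows.

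- The new region contains that of [1] for every channel (Theorem 1).
- For some targets with no input, at suitable randomness rates, it lowers the communication rate from a constant fraction of $\log|\mathcal Y|$ to nearly zero (Theorem 2). Every fixed multi-letter extension of the bound of [1] has the same defect.
- We give an outer bound on the whole region (Theorem 3). For every channel it is tight on several faces of the region (Theorem 4).
- For a family of binary targets, the new bounds agree up to a logarithmic factor, while the bound of [1] loses a polynomial factor (Theorem 5).

We do not determine the whole region for every channel.

Several ideas have earlier sources. Structured codes were shown to beat i.i.d. codes by Körner and Marton [6], and Huang, Liu and Liu [7] recently proved a two-letter gain over Marton's bound. Saving rate by discarding order is familiar from the source coding of multisets [8]. The proof of Theorem 2 uses a form of the robust asymmetry of random graphs [9], [10]. The outer bound refines the converses of [1], [5] in the spirit of dependence balance [11].

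### B. Notation

- All alphabets are finite, $[m]=\{1,\dots,m\}$, and $[a]^+=\max\{a,0\}$.
- Logarithms are natural and rates are in nats. The binary entropy function is $h$.
- We abbreviate $S=(X,Y,Z)$ and $q=q_Xq_{YZ|X}$.
- The *type* of a string is the multiset of its symbols. $\mathsf T_b(\pi)$ is the entropy of the type of $b$ i.i.d. samples from $\pi$, that is, the entropy of a multinomial distribution.

## II. Problem Statement

We use the model of [1]. The input $X^n$ is i.i.d. $q_X$. The strings $\Theta_1$ and $\Theta_2$ are uniform on sets of sizes $\lfloor e^{nR_1}\rfloor$ and $\lfloor e^{nR_2}\rfloor$, and $X^n,\Theta_1,\Theta_2$ are independent.

The encoder sees all three and broadcasts a message $M$ taking at most $e^{nR}$ values. The first decoder produces $Y^n$ from $(M,\Theta_1)$, and the second produces $Z^n$ from $(M,\Theta_2)$. Each terminal has unlimited private randomness.

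A triple $(R,R_1,R_2)$ is *achievable* if, for some sequence of such codes, the total variation distance between the law of $S^n$ and $q^{\otimes n}$ tends to zero. The closure of the set of achievable triples is $\mathcal R$, and $R_{\rm opt}$ is the infimum of $R$ over $\mathcal R$. For any set $\mathcal A$ of triples, let

$$R_{\mathcal A}(R_1,R_2)=\inf\{R:(R,R_1,R_2)\in\mathcal A\}.$$

A target has *no input* if $|\mathcal X|=1$.

## III. Results

### A. Inner Bound

Let $\mathcal D$ be the set of distributions $p=p_{XUVW}\,p_{Y|UV}\,p_{Z|UW}$ with $p_S=q$. For $p\in\mathcal D$, put

$$A=I(V;W|U)+I(U,V,W;X),\qquad B=I(V;W|U)+I(U,V,W;S),$$

and consider the inequalities

$$
\begin{aligned}
R&\ge A, & 2R&\ge A+I(U;S),\\
R+R_1&\ge I(U,V;S), & R+R_2&\ge I(U,W;S),\\
R+R_1+R_2&\ge B, & 2R+R_1+R_2&\ge B+I(U;S).
\end{aligned}\tag{1}
$$

**Theorem A** ([1, Theorem 1]). *Let $\mathcal S$ be the set of nonnegative triples that satisfy (1) for some $p\in\mathcal D$. Then $\mathcal S\subseteq\mathcal R$.*

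Let $\mathcal S_\ell$ be this region for the target $q^{\otimes\ell}$, scaled by $1/\ell$. Then $\mathcal S\subseteq\mathcal S_\ell\subseteq\mathcal R$. The first inclusion uses product auxiliaries. For the second, block lengths not divisible by $\ell$ are handled by padding the input with privately generated symbols and discarding the extra outputs.

A *shuffling plan* for $p\in\mathcal D$ assigns to each $u$ a cell size $b_u\ge1$ and a tripartite graph $G_u$ with parts $\mathcal X,\mathcal V,\mathcal W$. We require that, for some functions $f_u,g_u,k_u$,

$$p(x,v,w|u)=f_u(x)g_u(v)k_u(w)\quad\text{whenever no two of }x,v,w\text{ are adjacent.}\tag{2}$$

Two triples in $\mathcal X\times\mathcal V\times\mathcal W$ *clash* if a symbol of one is adjacent to a symbol of the other. A triple may clash with itself. Let $c_u(t)$ be the probability that $t$ clashes with a sample from $p_{XVW|u}$, and set

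$$\epsilon_u=1-\sum_{t\text{ not clashing with itself}}p(t|u)\,(1-c_u(t))^{b_u-1}.$$

This is the probability that the first of $b_u$ i.i.d. triples clashes with at least one of the $b_u$. Define

$$
\begin{aligned}
\kappa&=\sum_up(u)\,h(\epsilon_u),\\
\Delta_1&=\sum_up(u)\Big[I(V;Y|U=u)-\frac{\mathsf T_{b_u}(p_{V|u})}{b_u}-h(\epsilon_u)-\epsilon_u\log|\mathcal V|\Big]^+,\\
\Delta_2&=\sum_up(u)\Big[I(W;Z|U=u)-\frac{\mathsf T_{b_u}(p_{W|u})}{b_u}-h(\epsilon_u)-\epsilon_u\log|\mathcal W|\Big]^+.
\end{aligned}
$$

**Theorem 1.** *Let $\mathcal S^+$ be the set of nonnegative triples $(R,R_1,R_2)$ such that, for some $p\in\mathcal D$ and some shuffling plan for $p$, the triple*

$$(R-\kappa,\ R_1+\Delta_1,\ R_2+\Delta_2)$$

*satisfies (1). Then $\mathcal S\subseteq\mathcal S^+\subseteq\mathcal R$.*

The rate $\kappa$ pays for announcing the clashing positions, and $\Delta_1,\Delta_2$ are the savings in shared randomness. The proof is in Appendix A.

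The following sufficient condition for (1) will be used several times.

**Lemma 1.** *For $p\in\mathcal D$, the inequalities (1) hold whenever $R\ge\max\{A,I(U;S)\}$, $R_1\ge I(V;S|U)$ and $R_2\ge H(W|U)$.*

*Proof.* The first four inequalities are immediate. The last two follow from $B=I(U,V;S)+I(W;V,S|U)\le I(U,V;S)+H(W|U)$. ∎

**Corollary 1.** *Suppose there is no input, and $q(y,z)$ vanishes on a set $\mathcal C$ and has the form $g(y)k(z)$ outside it. Let $b\ge1$ be an integer with $\epsilon:=2b\,(q_Y\times q_Z)(\mathcal C)\le1/2$. Then $\mathcal S^+$ contains the triple*

$$
\begin{aligned}
R&=I(Y;Z)+h(\epsilon),\\
R_1&=\mathsf T_b(q_Y)/b+h(\epsilon)+\epsilon\log|\mathcal Y|,\\
R_2&=\mathsf T_b(q_Z)/b+h(\epsilon)+\epsilon\log|\mathcal Z|.
\end{aligned}
$$

*Proof.* Take $U$ constant, $V=Y$, $W=Z$, and the graph with edge set $\mathcal C$. A union bound gives $\epsilon_u\le\epsilon$. By Lemma 1, the triple $(I(Y;Z),H(Y),H(Z))$ satisfies (1). ∎

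**Theorem 2.** *For every sufficiently large integer $Q$, there is a target with no input and $|\mathcal Y|=|\mathcal Z|=N=Q^{20}$ such that, at $R_1=R_2=17\log Q+3$,*

$$R_{\mathcal S^+}(R_1,R_2)=O\Big(\frac{\log Q}{Q}\Big),\qquad\text{while}\qquad R_{\mathcal S_\ell}(R_1,R_2)\ge\frac{\log Q}{1000\,\ell}\quad\text{for every }\ell\ge1.$$

With no input, rate $\log N$ always suffices, since the encoder can sample $Y$ and send it. The gap between $\mathcal S$ and $\mathcal S^+$ therefore has the largest possible order. The lower bound holds for auxiliary alphabets of any finite size. The proof is in Appendix B.

### B. Outer Bound

Let $s=|\mathcal X||\mathcal Y||\mathcal Z|$ and

$$\Gamma(U)=I(Y;Z|U)+I(U,Y,Z;X)=H(X)+H(Y|U)+H(Z|U)-H(S|U).$$

**Theorem 3.** *Let $\mathcal O$ be the set of triples for which*

$$
\begin{aligned}
R&\ge I(U;S),\\
R&\ge\Gamma(U)+I(V;X,Z|U,Y)+I(W;X,Y|U,Z),\\
R_1&\ge I(V;S|U),\qquad R_2\ge I(W;S|U)
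\end{aligned}\tag{3}
$$

*hold for some $p_{UVWS}$ with $p_S=q$, with the Markov chains $Y-(U,V)-(X,Z)$ and $Z-(U,W)-(X,Y)$, and with $|\mathcal U|\le s+4$ and $|\mathcal V|,|\mathcal W|\le s+2$. Then $\mathcal R\subseteq\mathcal O$.*

The proof is in Appendix C. Dropping the terms with $V$ and $W$ recovers the lower bound on $R_{\rm opt}$ in [1].

## IV. Special Cases and an Example

### A. Special Cases

**Theorem 4.** *The following hold for every target, and also with the two decoders interchanged.*

*(a) The minimum communication rate is*

$$R_{\rm opt}=\min_{p_{U|YZ}}\max\{I(X;Y,Z)+I(Y;Z|U),\ I(U;Y,Z)\}.$$

*(b) If $(R,R_1,R_2)\in\mathcal O$, then $(R,R_1,R_2+H(Z|X,Y))\in\mathcal S$. In particular, $\mathcal S=\mathcal R=\mathcal O$ when $Z$ is a function of $(X,Y)$.*

*(c) A triple with $R_2\ge H(Z)$, or $R_2=0$, or $R=R_{\rm opt}$ belongs either to all of $\mathcal S,\mathcal R,\mathcal O$ or to none.*

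Part (a) closes the gap on $R_{\rm opt}$ reported in [1]. It needs no new coding, since the two bounds of [1] already meet at $V=Y$, $W=Z$. As in the case with no input [5], the optimisation is a form of relaxed Wyner common information [12]. In particular, $R_{\rm opt}=I(X;Y,Z)$ exactly when the Wyner common information of $(Y,Z)$ is at most $I(X;Y,Z)$.

Parts (b) and (c) use the new outer bound. Part (b) gives the whole region for $Y=Z$, where [1] determined $R_{\rm opt}$.

*Proof.* (a) We have

$$\Gamma(U)=I(X;Y,Z)+I(Y;Z|U)+I(U;X|Y,Z),\qquad I(U;S)=I(U;Y,Z)+I(U;X|Y,Z).$$

So the stated expression, read as an infimum, equals $r:=\inf_{p_{U|S}}\max\{\Gamma(U),I(U;S)\}$. Theorem 3 gives $R_{\rm opt}\ge r$. Lemma 1 with $V=Y$, $W=Z$, followed by closure, gives $(r,H(Y),H(Z))\in\mathcal R$. This triple then lies in $\mathcal O$, so the infimum is attained.

For the remaining parts, fix a triple in $\mathcal O$ and auxiliaries satisfying (3).

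(b) The auxiliaries $(U,V,Z)$ define an element of $\mathcal D$. By the chain $Y-(U,V)-(X,Z)$, its value of $A$ is

$$
\begin{aligned}
I(V;Z|U)+I(U,V,Z;X)&=H(X)+H(Z|U)-H(X,Z|U,V)\\
&=\Gamma(U)+I(V;X,Z|U,Y)\le R.
\end{aligned}\tag{4}
$$

Lemma 1 gives $(R,R_1,H(Z|U))\in\mathcal S$. By the other Markov chain,

$$H(Z|U)=I(W;Z|U)+H(Z|U,W,X,Y)\le R_2+H(Z|X,Y).$$

(c) It suffices to show that the triple lies in $\mathcal S$. If $R_2\ge H(Z)$, this follows from $(R,R_1,H(Z|U))\in\mathcal S$.

If $R_2=0$, then $I(Z;X,Y|U)\le I(W;X,Y|U)=0$. Hence $p_{UVXY}\,p_{Z|U}$ has the same $(U,S)$ marginal as $p$. With $W$ constant, it belongs to $\mathcal D$. Its value of $A$ is $I(U,V;X)$, which is at most $R$ by (4). Its value of $I(V;S|U)$ is $I(V;X,Y|U)\le R_1$. Lemma 1 applies.

Finally, let $R=R_{\rm opt}$. Suppose that $\Gamma(U)<R_{\rm opt}$. Erasing $U$ independently with a small probability would make both $\Gamma(U)$ and $I(U;S)$ smaller than $R_{\rm opt}$, contradicting (a). So $\Gamma(U)=R$, and (3) forces

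$$I(V;X,Z|U,Y)=I(W;X,Y|U,Z)=0.$$

As in the necessary conditional entropy of [13], pass to the sufficient statistics

$$\bar Y=p_{XZ|UY}(\cdot|U,Y),\qquad\bar Z=p_{XY|UZ}(\cdot|U,Z).$$

The chains $Y-(U,\bar Y)-(X,Z)$ and $Z-(U,\bar Z)-(X,Y)$ show that $(U,\bar Y,\bar Z)$ define an element of $\mathcal D$. By data processing, its value of $A$ is at most $\Gamma(U)$.

Whenever $p(u,v,y)>0$, we have $p_{XZ|u,y}=p_{XZ|u,v,y}=p_{XZ|u,v}$. Thus $\bar Y$ is a function of $(U,V)$ as well as of $(U,Y)$, and $H(\bar Y|U)\le I(V;S|U)\le R_1$. Likewise $H(\bar Z|U)\le R_2$. Lemma 1 applies again. ∎

### B. An Example: Two Mutually Exclusive Bits

Suppose there is no input, and

$$q(1,0)=q(0,1)=\delta,\qquad q(0,0)=1-2\delta.$$

Each decoder outputs a rare 1, and the two never do so together.

**Theorem 5.** *Fix $\rho_1,\rho_2\in(0,1)$ and $\ell\ge1$. Put $\rho=\min\{\rho_1,\rho_2\}$ and $R_j=\rho_jh(\delta)$. At these randomness rates, as $\delta\to0$,*

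$$\tfrac19\,\delta^{1+\rho}\le R_{\mathcal O}\le R_{\mathcal R}\le R_{\mathcal S^+}=O\big(\delta^{1+\rho}\log\tfrac1\delta\big),$$

*whereas*

$$R_{\mathcal S_\ell}=\delta^{\max\{1,\ \rho_1+\rho_2\}+o(1)}.$$

The proof is in Appendix D. The bound of [1] thus loses a factor $\delta^{-d+o(1)}$, where

$$d=\min\{\rho_1,\rho_2,1-\rho_1,1-\rho_2\}$$

is the distance from $(\rho_1,\rho_2)$ to the boundary of the unit square. On that boundary it is exact, by Theorem 4(c).

The loss persists if all three rates may be multiplied by a constant $c\ge1$. Take $\rho_1=\rho_2=1/(2c)$, and compare with the theorem at $\rho_1=\rho_2=1/2$. This shows that $c\,\mathcal S^+\not\subseteq\mathcal S_\ell$ for every fixed $c$ and $\ell$ and all small $\delta$.

## V. Proofs

This section outlines the arguments. The appendices give them in full.

### A. Proof Sketch of Inner Bound

Freeze every position that clashes with a position in its cell. By (2), the other $V$-symbols and $W$-symbols can be permuted separately without changing the probability of the cell. So only their types need to be conveyed. We apply Theorem A to long blocks with these reduced auxiliaries, and bound the resulting rates by single-letter quantities.

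This symmetry comes from taking many copies of the target, and a single copy need not have any. For Theorem 2 we use the complement of a sparse random bipartite graph. A second moment argument shows that, at low communication rate, single-letter auxiliaries leave the decoders much less private entropy than shuffling does.

### B. Proof Sketch of Outer Bound

The input and the two random strings are independent, so the message must pay for all their dependence given $M$. We reveal the triples $S_i$ one at a time and account for the dependence each one removes. The auxiliaries are $U_i=(M,S^{i-1})$, $V=\Theta_1$ and $W=\Theta_2$.

## Appendix A: Proof of Theorem 1

Complete tripartite graphs satisfy (2) vacuously and give $\epsilon_u=1$, so $\kappa=0$. Hence $\mathcal S\subseteq\mathcal S^+$.

For the second inclusion, fix $p\in\mathcal D$ and a plan, and take $\ell$ i.i.d. copies of $(U,V,W,S)$. Constants below may depend on $p$ and the plan, but not on $\ell$.

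**The block auxiliaries.** For each $u$, divide the positions with $U_i=u$, in order, into cells of size $b_u$. Fewer than $b_u$ of them are left over. Call position $i$ *frozen* if it is left over, or if $(X_i,V_i,W_i)$ clashes with some triple of its cell, itself included. Let $F$ be the set of frozen positions.

Put $\hat U=(U^\ell,F)$. Let $\hat V$ consist of $(V_i)_{i\in F}$ and the type of the $V$-string in each cell. Define $\hat W$ in the same way.

Within a cell, permute the unfrozen $V$-symbols, and separately permute the unfrozen $W$-symbols. The set of symbols present in the cell does not change. Unfrozen positions still hold only symbols with no neighbour in this set, and each frozen position still holds a symbol with such a neighbour. So $F$ does not change. The unfrozen triples span no edge before or after, so by (2) the probability of the cell does not change either.

Consequently, given $(\hat U,\hat V,\hat W,X^\ell)$, the pair $(V^\ell,W^\ell)$ is uniform on a product of two sets. The first set is determined by $(\hat U,\hat V)$ and the second by $(\hat U,\hat W)$. Therefore

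$$p(v^\ell,y^\ell,w^\ell,z^\ell\mid\hat u,\hat v,\hat w,x^\ell)=p(v^\ell,y^\ell\mid\hat u,\hat v)\;p(w^\ell,z^\ell\mid\hat u,\hat w).\tag{5}$$

In particular, $(\hat U,\hat V,\hat W)$ are admissible auxiliaries for $q^{\otimes\ell}$.

**The cost and the savings.** Define

$$K=H(F|U^\ell),\qquad D_1=I(V^\ell;Y^\ell|\hat U,\hat V),\qquad D_2=I(W^\ell;Z^\ell|\hat U,\hat W).$$

Given $U^\ell$, the cells are independent, so each quantity is an expected sum over cells. Leftover positions contribute nothing.

Consider a cell with label $u$ and size $b=b_u$, and let $F_c,\hat V_c$ be its parts of $F,\hat V$. Each of its positions is frozen with probability $\epsilon_u$, so $H(F_c)\le b\,h(\epsilon_u)$. Describing the frozen symbols and the type as well gives

$$H(F_c,\hat V_c)\le b\,h(\epsilon_u)+b\,\epsilon_u\log|\mathcal V|+\mathsf T_b(p_{V|u}).$$

Within the cell, $(F_c,\hat V_c)-V^b-Y^b$ is a Markov chain. The cell therefore contributes to $D_1$ the nonnegative amount

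$$I(V^b;Y^b|F_c,\hat V_c)=b\,I(V;Y|U=u)-I(F_c,\hat V_c;Y^b)\ge b\,I(V;Y|U=u)-H(F_c,\hat V_c).$$

The expected number of cells with label $u$ lies between $\ell p(u)/b_u-1$ and $\ell p(u)/b_u$. Hence

$$K\le\ell\kappa,\qquad D_j\ge\ell\Delta_j-O(1)\quad(j=1,2).\tag{6}$$

**The six inequalities.** Let $\hat A,\hat B$ be the values of $A,B$ for the block auxiliaries. For $\Omega=X^\ell$ or $\Omega=S^\ell$,

$$I(V^\ell;W^\ell|\hat U)+I(\hat U,V^\ell,W^\ell;\Omega)=H(\Omega)+H(V^\ell|\hat U)+H(W^\ell|\hat U)-H(\Omega,V^\ell,W^\ell|\hat U).$$

Compare this with the same expression with $U^\ell$ in place of $\hat U$, which equals $\ell A$ or $\ell B$. Conditioning on $F$ does not increase the two middle entropies, and it lowers the last entropy by at most $K$. So the expression is at most $\ell A+K$ or $\ell B+K$, respectively.

Now $\hat V$ is a function of $(\hat U,V^\ell)$, and $\hat W$ is a function of $(\hat U,W^\ell)$. Data processing gives $\hat A\le\ell A+K$. By (5),

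$$I(\hat U,V^\ell,W^\ell;S^\ell)-I(\hat U,\hat V,\hat W;S^\ell)\ge I(V^\ell,W^\ell;Y^\ell,Z^\ell|\hat U,\hat V,\hat W)=D_1+D_2,$$

so $\hat B\le\ell B+K-D_1-D_2$. Similarly,

$$
\begin{aligned}
I(\hat U;S^\ell)&\le\ell I(U;S)+K,\\
I(\hat U,\hat V;S^\ell)&=I(\hat U,V^\ell;S^\ell)-I(V^\ell;S^\ell|\hat U,\hat V)\le\ell I(U,V;S)+K-D_1,\\
I(\hat U,\hat W;S^\ell)&\le\ell I(U,W;S)+K-D_2.
\end{aligned}
$$

Suppose $(R,R_1,R_2)$ is nonnegative and $(R-\kappa,R_1+\Delta_1,R_2+\Delta_2)$ satisfies (1). Every inequality in (1) contains $R$. So by (6), the triple $(\ell R+c,\ell R_1,\ell R_2)$ satisfies (1) for the block auxiliaries, for some constant $c$. Thus $(R+c/\ell,R_1,R_2)\in\mathcal S_\ell\subseteq\mathcal R$. Let $\ell\to\infty$. ∎

## Appendix B: Proof of Theorem 2

The first lemma is also used in Appendix D.

**Lemma 2.** *If there is no input and $(R,R_1,R_2)\in\mathcal S_\ell$, then some $p\in\mathcal D$ satisfies*

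$$I(V;W|U)\le\ell R,\quad I(U;Y,Z)\le2R,\quad I(U,V;Y)\le R+R_1,\quad I(U,W;Z)\le R+R_2.\tag{7}$$

*Proof.* Let $(\tilde U,V,W)$ be the $\ell$-letter auxiliaries, and let $T$ be independent and uniform on $[\ell]$. Take $U=(\tilde U,T)$ and $S=S_T$. This defines an element of $\mathcal D$ with $I(V;W|U)=I(V;W|\tilde U)\le\ell R$. Since $S^\ell$ is i.i.d., $I(\Omega,T;S_T)\le I(\Omega;S^\ell)/\ell$ for $\Omega=\tilde U$, $(\tilde U,V)$ or $(\tilde U,W)$. The other three bounds now follow from (1). ∎

Put $\eta=Q^{-4}$ and $N=Q^{20}$. For $\mathcal C\subseteq[N]^2$, let

$$\Phi(y,z)=1-\eta^{-1}\mathbf 1\{(y,z)\in\mathcal C\}.$$

A matrix is *doubly substochastic* if it is nonnegative and all its row and column sums are at most 1.

**Lemma 3.** *For large $Q$, there is a set $\mathcal C$ with $|\mathcal C|\le2\eta N^2$ such that all doubly substochastic $N\times N$ matrices $P,P'$ satisfy*

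$$\sum_{y,y',z,z'}P(y,y')P'(z,z')\Phi(y,z)\Phi(y',z')\le\frac{\operatorname{tr}P\,\operatorname{tr}P'}{\eta}+\frac{3N^{3/2}\sqrt{\log N}}{\eta^2}.\tag{8}$$

*Proof.* Every doubly substochastic matrix is a convex combination of such matrices with entries in $\{0,1\}$ [14]. By bilinearity, it suffices to check pairs of these. There are at most $(N+1)^{2N}$ pairs.

Put each $(y,z)$ in $\mathcal C$ independently with probability $\eta$, and fix a pair $P,P'$. The entries of $\Phi$ are independent, with mean zero and variance at most $1/\eta$. So the left side of (8) has mean at most $\operatorname{tr}P\operatorname{tr}P'/\eta$. Each entry of $\Phi$ occurs in at most two terms, so changing it changes the sum by at most $2\eta^{-2}$.

McDiarmid's inequality [15] states that a function of $m$ independent variables, with differences bounded by $c$, exceeds its mean by $t$ with probability at most $\exp(-2t^2/(mc^2))$. With $m=N^2$, it shows that (8) fails with probability at most $\exp(-\frac92N\log N)$. The union bound over all pairs tends to zero. Finally, $|\mathcal C|\le2\eta N^2$ has probability at least $1/2$ by Markov's inequality. ∎

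Let $q$ be uniform on the complement of this set $\mathcal C$. For large $Q$,

$$I(Y;Z)\le\log\frac1{1-2\eta},\qquad H(Y),H(Z)\ge\log N-1,\qquad(q_Y\times q_Z)(\mathcal C)\le\frac{2\eta}{(1-2\eta)^2}\le3\eta.$$

**Upper bound for $\mathcal S^+$.** Apply Corollary 1 with $b=Q^3$, so that $\epsilon\le6/Q$. There are $\binom{N+b-1}{b}\le(2eN/b)^b$ types. Hence $\mathsf T_b(q_Y)/b$ and $\mathsf T_b(q_Z)/b$ are at most $17\log Q+2$. For large $Q$ we also have $h(\epsilon)+\epsilon\log N\le1$. The stated randomness rates therefore suffice, with $R=I(Y;Z)+h(\epsilon)=O(Q^{-1}\log Q)$.

**Lower bound for $\mathcal S_\ell$.** Take $p\in\mathcal D$ satisfying (7), and let

$$\xi_1=-\log p(Y|U,V),\qquad\xi_2=-\log p(Z|U,W),\qquad\xi=\xi_1+\xi_2.$$

We have $\mathbb E\xi_1=H(Y)-I(U,V;Y)\ge3\log Q-R-4$, and likewise for $\xi_2$. Thus

$$\mathbb E\xi\ge6\log Q-2R-8.\tag{9}$$

We bound $\mathbb E\xi$ from above in three steps.

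*Step 1: a good event.* Put $\Lambda=Q^{1/4}$. Let $\mathcal E$ be the event that the three ratios

$$Np(Y|U),\qquad Np(Z|U),\qquad\frac{p(V,W|U)}{p(V|U)p(W|U)}$$

are all at most $\Lambda$. By (7), their logarithms have means at most $2R+1$, $2R+1$ and $\ell R$. Each of these logarithms $\lambda$ satisfies $\mathbb Ee^{-\lambda}\le1$, so its negative part has mean at most 1. Markov's inequality for the positive parts gives

$$\Pr(\mathcal E^c)\le\frac{4\,((\ell+4)R+5)}{\log Q}.\tag{10}$$

*Step 2: on $\mathcal E$, the variable $\xi$ is rarely large.* Put $J=\lceil5\log Q\rceil$. For $j=0,\dots,J$, let

$$\mathcal E_j=\mathcal E\cap\{\xi_1\ge j,\ \xi_2\ge J-j\}.$$

These events cover $\mathcal E\cap\{\xi\ge J+1\}$. Fix $u$ and $j$, and define

$$
\begin{aligned}
\alpha_v(y)&=p(y|u,v)\,\mathbf 1\{p(y|u,v)\le e^{-j},\ Np(y|u)\le\Lambda\},\\
\beta_w(z)&=p(z|u,w)\,\mathbf 1\{p(z|u,w)\le e^{j-J},\ Np(z|u)\le\Lambda\},\\
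\psi(v,w)&=\sum_{y,z}\alpha_v(y)\beta_w(z)\Phi(y,z).
\end{aligned}
$$

If $p(v,w|u)>0$, every pair with $\alpha_v(y)\beta_w(z)>0$ lies in the support of $q$, where $\Phi=1$. So $\Pr(\mathcal E_j|u)$ is the sum of $p(v,w|u)\psi(v,w)$ over those $(v,w)$ with $p(v,w|u)\le\Lambda p(v|u)p(w|u)$. By the Cauchy–Schwarz inequality,

$$\Pr(\mathcal E_j|u)\le\Lambda\Big(\sum_{v,w}p(v|u)p(w|u)\,\psi(v,w)^2\Big)^{1/2}.\tag{11}$$

The sum in (11) equals $\sum\Sigma_1(y,y')\Sigma_2(z,z')\Phi(y,z)\Phi(y',z')$, where

$$\Sigma_1(y,y')=\sum_vp(v|u)\alpha_v(y)\alpha_v(y'),\qquad\Sigma_2(z,z')=\sum_wp(w|u)\beta_w(z)\beta_w(z').$$

Both matrices are symmetric and nonnegative, with row sums at most $\Lambda/N$. Their traces are at most $e^{-j}$ and $e^{j-J}$. Apply (8) to $N\Sigma_1/\Lambda$ and $N\Sigma_2/\Lambda$. For large $Q$, the sum in (11) is at most

$$\frac{e^{-J}}\eta+\frac{3\Lambda^2}{\eta^2}\sqrt{\frac{\log N}N}\le\frac1Q+\frac{3\sqrt{\log N}}{Q^{3/2}}\le\frac2Q.$$

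Averaging over $u$ and summing over $j$ gives

$$\Pr(\xi\ge J+1)\le\Pr(\mathcal E^c)+\sqrt2\,(J+1)\,Q^{-1/4}.\tag{12}$$

*Step 3: the mean of $\xi$.* Since $\xi=-\log p(Y,Z|U,V,W)$, we have $\mathbb Ee^\xi\le N^2$. It follows that $\mathbb E[\xi-2\log N]^+\le1$. Using (10), (12) and $\log N=20\log Q$,

$$\mathbb E\xi\le J+2+2\log N\cdot\Pr(\xi\ge J+1)\le5\log Q+160(\ell+4)R+O(1),$$

where the last term is bounded by an absolute constant.

Comparison with (9) gives $(160\ell+642)R\ge\log Q-O(1)$. As $160\ell+642\le802\,\ell$, the claim holds for all large $Q$, uniformly in $\ell$. ∎

## Appendix C: Proof of Outer Bound

Consider codes for an achievable triple. Let $T$ be independent and uniform on $[n]$, and put

$$U=(M,S^{T-1},T),\qquad V=\Theta_1,\qquad W=\Theta_2,\qquad S=S_T.$$

Given $(M,\Theta_1)$, the string $Y^n$ is independent of $(X^n,Z^n)$. This independence survives conditioning on $Y^{i-1}$ and $(X^{i-1},Z^{i-1})$. Hence $Y-(U,V)-(X,Z)$, and the other chain follows by symmetry.

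**The randomness rates.** The chain rule gives $nR_1\ge I(\Theta_1;S^n|M)=nI(V;S|U)$, and likewise for $R_2$.

**The first bound on $R$.** We have

$$I(U;S)=H(S_T)-\tfrac1nH(S^n|M)\le R+H(S_T)-\tfrac1nH(S^n).$$

Two laws on $k$ points at total variation distance $\varepsilon$ have entropies within $\varepsilon\log k+h(\varepsilon)$ of each other. So $H(S_T)$ and $H(S^n)/n$ both tend to the entropy of $q$, and $I(U;S)\le R+o(1)$.

**The second bound on $R$.** Let $\Xi_1=(\Theta_1,Y^n)$ and $\Xi_2=(\Theta_2,Z^n)$. Then

$$
\begin{aligned}
nR&\ge I(M;X^n,\Theta_1,\Theta_2)\\
&\ge H(X^n)+H(\Theta_1|M)+H(\Theta_2|M)-H(X^n,\Theta_1,\Theta_2|M)\\
&=H(X^n)+H(\Xi_1|M)+H(\Xi_2|M)-H(X^n,\Xi_1,\Xi_2|M)\\
&\ge H(X^n)+I(\Xi_1;S^n|M)+I(\Xi_2;S^n|M)-H(S^n|M)\\
&\ge n\big[H(X)+I(V,Y;S|U)+I(W,Z;S|U)-H(S|U)\big].
\end{aligned}
$$

The second line uses the independence of $X^n,\Theta_1,\Theta_2$. The third holds because the decoders randomise independently. The fourth uses

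$$H(X^n,\Xi_1,\Xi_2|M)\le H(S^n|M)+H(\Xi_1|S^n,M)+H(\Xi_2|S^n,M).$$

The fifth is the chain rule, after discarding all output symbols in $\Xi_1,\Xi_2$ except the current ones. Now $I(V,Y;S|U)=H(Y|U)+I(V;X,Z|U,Y)$, and symmetrically for $(W,Z)$. This gives the second inequality of (3).

**Cardinalities.** Keep the conditional laws given $U$ and change the weights $p_U$. We preserve $p_S$ and four averages over $U$: $H(S|U)$, $I(V;S|U)$, $I(W;S|U)$, and the right side of the second inequality of (3) minus $H(X)$. These are $s+3$ linear constraints, so Carathéodory's theorem allows $|\mathcal U|\le s+4$.

All the conditions involve only the marginals $p_{UVS}$ and $p_{UWS}$. For each $u$, change the weights $p_{V|u}$ while keeping the laws $p_{S|u,v}$. We preserve $p_{S|u}$, $H(S|V,U=u)$ and $H(X,Z|Y,V,U=u)$. This needs at most $s+2$ values of $V$, which we relabel, and it keeps the Markov chain. Do the same for $W$, and make $V$ and $W$ conditionally independent given $(U,S)$.

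**The limit.** The alphabets are now fixed, so the joint laws converge along a subsequence as $n\to\infty$. The limit has $p_S=q$, and by continuity it satisfies (3) and both Markov chains. The same compactness argument shows that $\mathcal O$ is closed. Hence $\mathcal R\subseteq\mathcal O$. ∎

## Appendix D: Proof of Theorem 5

Write $L=\log(1/\delta)$, so that $\delta L\le h(\delta)\le\delta(L+1)$. We use two elementary facts.

- If a law $\pi$ is supported on a set of $\pi'$-measure $a$, then $D(\pi\|\pi')\ge\log(1/a)$.
- For any random variable $\Omega$, we have $I(\Omega;Y)\ge\delta D(p_{\Omega|Y=1}\|p_\Omega)$, and likewise for $Z$.

**Upper bound for $\mathcal S^+$.** Apply Corollary 1 with $\mathcal C=\{(1,1)\}$ and $b=\lceil e^3\delta^{\rho-1}\rceil$. Then $\epsilon=2b\delta^2=O(\delta^{1+\rho})$.

The type of $Y^b$ is a count with mean $\tau=b\delta$, and $e^3\delta^\rho\le\tau\le1$ for small $\delta$. The geometric law maximises entropy at a given mean, so

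$$\frac{\mathsf T_b(q_Y)}b\le\frac{(1+\tau)\log(1+\tau)-\tau\log\tau}b\le\delta\Big(\log\frac1\tau+2\Big)\le\delta(\rho L-1).$$

Also $h(\epsilon)+\epsilon\log2=O(\delta^{1+\rho}L)$, which is at most $\delta$ for small $\delta$. Both randomness rates in the corollary are therefore at most $\rho h(\delta)$. Bounding divergence by $\chi^2$-divergence gives $I(Y;Z)\le\delta^2/(1-\delta)^2$. So $R=O(\delta^{1+\rho}L)$.

**Lower bound for $\mathcal O$.** By (3) and (4), $I(U,V;Y)\le R+R_1$ and $I(U,V;Z)\le2R$.

Let $a$ be the probability of the event $\{\Pr(Y=1|U,V)>0\}$. This event occurs whenever $Y=1$. It fails whenever $Z=1$, because $Y$ and $Z$ are independent given $(U,V)$ and are never both 1. The two facts give

$$R+R_1\ge\delta\log\frac1a,\qquad2R\ge\delta\log\frac1{1-a}\ge\delta a.$$

Thus $2R\ge\delta e^{-(R+R_1)/\delta}$. If $R\le\delta/2$, this yields

$$R\ge\frac{\delta^{1+\rho_1}}{2e^{3/2}}\ge\frac{\delta^{1+\rho_1}}9.$$

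If $R>\delta/2$, the same bound is trivial. By symmetry it also holds with $\rho_2$.

**Lower bound for $\mathcal S_\ell$.** If $R>\delta/L$, there is nothing to prove. Otherwise, take $p$ as in Lemma 2.

Given $U=u$, let $a_u$ be the probability of the set of $v$ with $\Pr(Y=1|u,v)>0$. Let $a'_u$ be the probability of the set of $w$ with $\Pr(Z=1|u,w)>0$. The law $p_{VW|u}$ gives zero mass to the product of these sets. So $I(V;W|U=u)\ge-\log(1-a_ua'_u)\ge a_ua'_u$, and

$$\sum_up(u)\,a_ua'_u\le\ell R.\tag{13}$$

Let $\mu_1=p_{U|Y=1}$ and $\mu_2=p_{U|Z=1}$. The two facts and the chain rule for divergence give

$$R+R_1\ge\delta\sum_u\mu_1(u)\log\frac1{a_u},\qquad R+R_2\ge\delta\sum_u\mu_2(u)\log\frac1{a'_u}.\tag{14}$$

Moreover,

$$D(\mu_1\|p_U)+D(\mu_2\|p_U)\le I(U;Y,Z)/\delta\le2/L.$$

By Pinsker's inequality, the measure $\nu=\min\{p_U,\mu_1,\mu_2\}$ has total mass $m=1-o(1)$. Add the inequalities (14), then use Jensen's inequality and (13):

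$$\frac{2R+R_1+R_2}\delta\ge\sum_u\nu(u)\log\frac1{a_ua'_u}\ge m\log\frac m{\ell R}.$$

The left side is $(\rho_1+\rho_2+o(1))L$. Hence $R\ge\delta^{\rho_1+\rho_2+o(1)}$.

**Upper bound for $\mathcal S_\ell$.** It suffices to give two points of $\mathcal S$.

First, let $V,W$ be constant, and let a fair bit $U$ select one decoder. That decoder outputs 1 with probability $2\delta$, and the other outputs 0. Lemma 1 gives $(2\delta\log2,0,0)\in\mathcal S$.

Second, let $U$ be constant. For small $\delta$, let $V,W$ be mutually exclusive bits with means $t_1=e\delta^{\rho_1}$ and $t_2=e\delta^{\rho_2}$. If $V=1$, let $Y=1$ with probability $\delta/t_1$, and if $V=0$, let $Y=0$. Define $Z$ from $W$ in the same way. The chain $Y-V-W-Z$ gives

$$I(V;Y,Z)\le I(V;Y)+I(V;W),\qquad I(V,W;Y,Z)\le I(V;Y)+I(W;Z),$$

and the symmetric bound for $I(W;Y,Z)$. So the triple $(I(V;W),I(V;Y),I(W;Z))$ satisfies (1). Here

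$$I(V;Y)=h(\delta)-t_1h(\delta/t_1)\le\delta\Big(1+\log\frac1{t_1}\Big)\le\rho_1h(\delta),$$

and likewise $I(W;Z)\le\rho_2h(\delta)$. Finally, the $\chi^2$ bound gives

$$I(V;W)\le\frac{t_1t_2}{(1-t_1)(1-t_2)}=O(\delta^{\rho_1+\rho_2}).$$

The two points together give $R_{\mathcal S_\ell}=O(\delta^{\max\{1,\rho_1+\rho_2\}})$. ∎
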